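# Planner Pursuit Iteration: Learning the Best Search Procedure in a Class under One-Step Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Planner Pursuit Iteration (PPI) is an algorithm that learns how to search. A planner chooses each action after at most $N$ calls to a simulator, as in rollouts or tree search with a learned value function. Different planners need different calls, so direct ways of comparing a finite class $\Pi$ of them have a cost linear in $|\Pi|$ or exponential in $N$. PPI finds an $\varepsilon$-best planner with a number of queries polynomial in $\log|\Pi|$, $N$, the horizon, the number of actions, $1/\varepsilon$ and a constant $C$. We assume that the initial and next-state distributions have densities at most $C$ with respect to a distribution that can be sampled, and that the simulator can be called at any state seen earlier. Nothing is assumed about value functions. If the system also has finitely many hidden states, no class is needed: at a cost that is also polynomial in their number, PPI matches within $\varepsilon$ the best planner that knows the hidden model and has the same observations and budget $N$. The bounds count queries, not computation, and their degree is high.

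## 1 Introduction

An agent in a large state space can learn about a state in two ways. It can read features supplied by a designer, or it can compute features of its own from simulated futures. Farahmand and Precup [1] proposed Value Pursuit Iteration (VPI) to reduce the reliance on the designer. VPI searches a huge dictionary at a statistical price logarithmic in its size, and it enlarges that dictionary with functions of its own value estimates. Their analysis uses only the latest of these estimates, and they leave open what self-generated features can achieve in general.

We study this question when a simulator is available. A sampled Bellman backup, a rollout, and a tree search guided by earlier value estimates all have the same form. Each starts at a state, makes some adaptive simulator calls, and returns a number. We call such a procedure a *probe*. Can a learner do as well as the best member of an exponentially large class of probes, while paying only for the logarithm of its size?

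For ordinary features this follows from uniform convergence, because one sample serves all of them. Each probe, however, asks for its own data. The reusable trees of Kearns et al. [2] serve a whole policy class, but their size is exponential in the horizon. Sharing random numbers [3] still requires a separate simulation for every candidate.

Existing polynomial bounds need more structure. Xie and Jiang [4] work under the density condition that we use, which is due to Munos [5], and Mhammedi et al. [6] exploit resets. Both require a realizable value function. Rust [7] shares a random set of states among all backups, but needs the transition densities. Lev-Yehudi and Indelman [8] also share layers of successors, and Belomestny [9] uses continuity of the dynamics in known coordinates. For an arbitrary class of Markov policies in a low-rank process, Dann et al. [10] show that learning from trajectories takes a number of samples exponential in the rank.

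The closest result is by Krishnamurthy et al. [11]. With the access model used here, they evaluate a class of Markov policies in a block MDP at polynomial cost by building a small tabular emulator. A planner is not a Markov policy, since its next call depends on its whole search tree. Treating the tree as the state does not help, because the density bound can grow from $C$ to $C^N$. We know of no earlier polynomial bound for classes of planners.

We introduce **Planner Pursuit Iteration (PPI)** and prove three results under the density and access conditions of Assumption A1.

1. All probes in a finite class $\mathcal F$ can be evaluated at once, with polynomially many queries and linear dependence on $\log|\mathcal F|$ (Theorem 5).
2. A nearly best planner in any finite class can be found at a similar cost (Theorem 6). So $\ell$ bits of a designer's knowledge about features and search can be replaced by a number of queries linear in $\ell$.
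3. A system with finitely many hidden states can be identified, at polynomial cost, up to what any $N$-call experiment on its observations can detect (Theorem 7). No observability or separation condition is needed. The learner then plans nearly as well as the best planner designed for that particular system, with the same observations and the same budget per decision.

The last guarantee has to depend on the instance, because some small systems defeat every such planner with a subexponential budget (Proposition 9). It is a stochastic counterpart of Angluin's theorem on learning automata from a representative sample [12]. Experiments that copy a state go back to Larsen and Skou [13]. Hidden Markov models without actions can be learned from conditional samples, which is a different form of access [14, 15].

Several ingredients of PPI are borrowed. Fitting a distribution against tests by multiplicative weights follows Trevisan et al. [16]. Extracting a distinguishing suffix from a counterexample is the idea of Rivest and Schapire [17]. Shared states and emulators come from [7, 11]. Our contribution is to combine two opposite interpolations between the learned and the true dynamics of a search tree. One locates an error for all probes at once. The other turns that error into a new feature that costs only $N$ calls, however many features preceded it.

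## 2 Definitions

A discounted Markov Decision Process (MDP) has a standard Borel state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, a transition kernel $P$, a reward $r:\mathcal X\times\mathcal A\to[0,1]$, a discount factor $\gamma$, and an initial distribution $\rho$. Let $H=1/(1-\gamma)$. The learner knows $r$ and $\gamma$, but not $P$. An unknown random reward with $b$ possible values can be recorded in the next state, which multiplies the constant $C$ below by $b$.

We write $[m]=\{1,\dots,m\}$ and $\mu f=\int f\,d\mu$. The relation $\mu\le c\nu$ means $\mu(B)\le c\nu(B)$ for all measurable $B$. All procedures are measurable, and they use fresh randomness unless stated otherwise.

Fix a sampling distribution $\nu$ on $\mathcal X$. A *query* is a draw from $\rho$, a draw from $\nu$, or a *simulator call*, which draws from $P(\cdot|x,a)$ at a state $x$ obtained earlier.

### 2.1 Probes and Planners

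**Definition 1 (Probe).** *Let $N\ge1$. An $N$-probe with root $x$ draws a uniform seed $\omega\in[0,1]$ and builds nodes $0,\dots,N$ with states $X_0=x,X_1,\dots,X_N$. At time $t$ it chooses a node $i<t$ and an action $a$ as a function of $(\omega,X_0,\dots,X_{t-1})$, and calls node $i$ with action $a$. The answer is the state $X_t$ of a new child of $i$. At the end it outputs a function of $(\omega,X_0,\dots,X_N)$ with values in $[0,1]$.*

Shorter probes are padded with calls whose answers are ignored. We write $J(F)$ for the mean output of $F$ when $X_0\sim\rho$ and the simulator answers all calls.

**Definition 2 (Planner).** *An $N$-planner $\pi$ controls the MDP from an initial state drawn from $\rho$. Before each action it may make up to $N$ simulator calls, at states that it has visited or received from its earlier calls. It may randomize and remember everything. Its value $J(\pi)\in[0,1]$ is $1-\gamma$ times its expected discounted return.*

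A $0$-planner is a history-dependent policy.

### 2.2 Models, Trials and Atoms

A *row* is a family $q=(q_a)_{a\in\mathcal A}$ of distributions on $\mathcal X$. A *model* $M$ assigns to each state $x$ a random row $M(x)$. A node with state $x$ *follows* $M$ if it draws one row $q$ from $M(x)$ when it is created, and then answers each call with action $a$ by an independent draw from $q_a$. The kernel $P$ is a model with nonrandom rows.

For a probe $G$, let $G(x;M',M)$ be its mean output when the root $x$ follows $M'$ and all other nodes follow $M$. Put $J_M(F)=\int F(x;M,M)\,d\rho(x)$.

A *trial* is a probe that may also hold stored states and call them and their descendants, with at most $N$ calls in total. Calls to its root node are *root calls*. We write $T(x;q)$ for the mean output of a trial $T$ when the row $q$ answers the root calls and the simulator answers all others. Averaging over $q\sim M(x)$ gives $T(x;M)$.

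An *atom* is a procedure $f$ that maps a state $y$ to a random number in $[0,1]$ using at most $N$ simulator calls. Its mean is $\bar f(y)$. A *dictionary* $\mathcal B$ is a list of triples $(a,c,f)$, each made of an action, a coefficient $c\in[-1,1]$ and an atom.

## 3 PPI Algorithm

We begin with the ideal case of known densities. A *batch* is a tuple $Y=(Y_1,\dots,Y_m)$ of independent draws from $\nu$. For $\mu\le C\nu$, the *rejection rule* accepts each $Y_j$ with probability $C^{-1}\frac{d\mu}{d\nu}(Y_j)$. It returns the first accepted index, or $1$ if there is none. The law of the selected state is within total variation distance

$$(1-1/C)^m\le\beta\triangleq e^{-m/C} \tag{1}$$

of $\mu$. One could therefore answer the $t$-th call of every probe from a single batch $Y^t$. All probes would then share $Nm$ states.

The densities are unknown, so the rejection rule appears only in the analysis. PPI learns a substitute for it over $K$ iterations, using the five procedures below. Let $\eta=\sqrt{8A\ln m/K}$.

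**Select$(\mathcal B,a,Y)$.** For each triple $(a,c,f)\in\mathcal B$ with the given action, run $f$ once on each $Y_j$. Let $h_j$ be the sum of the resulting values $c\,f(Y_j)$. Return $j$ with probability proportional to $e^{\eta h_j}$.

Let $q^{\mathcal B}_a$ be the law of the selected state when $Y$ is a fresh batch. That state belongs to the batch, so a union bound gives

$$q^{\mathcal B}_a\le m\nu. \tag{2}$$

**Pursue$(x;T_1,\dots,T_{k-1})$.** Start with an empty dictionary $\mathcal B$ and process the trials in order. For each trial $T$:

1. Run $T$ on $x$ with the simulator answering all calls, and let $U$ be the output. Run it again with $q^{\mathcal B}$ answering the root calls, and let $U'$ be the output. Put $c=U-U'$.
2. Draw $j$ uniformly from $[N]$. Run $T$ on $x$ a third time, with $q^{\mathcal B}$ answering the root calls. Pause it when it issues its $j$-th root call, and let $a$ be the action of that call.
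3. Define the atom $f$ as follows. On input $y$, it resumes a copy of the paused run with the answer $y$, sends all later calls to the simulator, and returns the output. If there was no $j$-th root call, take $f=0$ and any $a$.
4. Append $(a,c,f)$ to $\mathcal B$.

The model $M_k$ assigns to $x$ the row $q^{\mathcal B}$ of the resulting random dictionary. It is determined by $T_1,\dots,T_{k-1}$.

**Mesh$(x,M')$, for $M'\in\{P,M_k\}$.** Layer $0$ consists of $x$. For $t\in[N]$, layer $t$ contains a fresh batch $Y^t$. If $M'=P$, it also contains one fresh draw from $P(\cdot|x,a)$ for each $a$. Every vertex $v$ receives its own dictionary $\mathcal B_v$ from Pursue.

For each vertex $v$, action $a$ and later layer $t$, create an edge $(v,a,t)$ to the vertex chosen by Select$(\mathcal B_v,a,Y^t)$. If $M'=P$, the root's edge goes to the corresponding draw from $P$ instead. A probe runs on the mesh by following the edge $(v,a,t)$ when it calls $v$ with action $a$ at time $t$. Such a run makes no queries.

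**Candidates.** Draw a seed $\omega$ and batches $Z^0,\dots,Z^N$. A *table* $\tau$ consists of an index $\tau_0\in[m]$ and indices $\tau(i,j,a,t)\in[m]$ for $0\le i<t\le N$, $j\in[m]$ and $a\in\mathcal A$. For $F\in\mathcal F$ and $0\le u<N$, the probe $G_{F,u,\tau}$ with root $x$ runs $F$ with seed $\omega$ as follows.

- Node $u$ of $F$ gets the state $x$. Calls to that node and its descendants are passed on as calls of $G_{F,u,\tau}$.
- Every other node is filled from the table. Node $0$, if $u\ne0$, gets $Z^0_{\tau_0}$. A node $t$ created by calling a node that holds $Z^i_j$ with action $a$ gets $Z^t_{\tau(i,j,a,t)}$.

The candidate set $\mathcal G$ consists of these probes for all $F$, $u$ and $\tau$. Thus

$$|\mathcal G|\le N|\mathcal F|\,m^{1+N^2mA}. \tag{3}$$

**Cut$(G)$.** With probability $1/(2N-1)$, return $G$. Otherwise choose $M'\in\{P,M_k\}$ and $u\in[N-1]$ uniformly, and draw $x\sim\nu$. Run $G$ on $x$, with the root following $M'$ and the other nodes following $M_k$. Pause it when it issues its call at time $u$.

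For each node $i<u$, action $a$ and time $t>u$, draw an answer from the row of node $i$ and store it. Return the trial that, on root $y$, resumes the paused run with $X_u=y$ and uses the stored answers for calls to nodes $i<u$. Its root calls are the calls to node $u$.

PPI looks for a candidate with a large *residual*

$$D_k(G)\triangleq\int\big(G(x;P,M_k)-G(x;M_k,M_k)\big)^2\,d\nu(x).$$

This plays the role of a squared Bellman residual. It measures the effect of taking true steps at the root before relying on the model.

> **Algorithm 1** Planner Pursuit Iteration$(\mathcal F,N,m,K,n)$
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Draw a candidate set $\mathcal G_k$.
> 2. Repeat $n$ times: draw $x\sim\nu$ and build four independent meshes at $x$, with root models $P,M_k,P,M_k$. For each $G\in\mathcal G_k$, record $(U_1-U_2)(U_3-U_4)$, where $U_i$ is its output on mesh $i$.
> 3. Let $G_k$ be a candidate with the largest average record.
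> 4. Set $T_k\leftarrow\mathrm{Cut}(G_k)$.
>
> **end for**
>
> Draw $k$ uniformly from $[K]$. Build $n$ independent meshes for $M_k$, with roots drawn from $\rho$ and root model $M_k$.
>
> **Return** the average output $\hat J(F)$ of each $F\in\mathcal F$ on these meshes.

*Remark 1 (Comparison of PPI with VPI).* Both algorithms alternate a greedy search over a large class with the addition of value functions to a dictionary. The atoms of VPI are functions of earlier estimates. If such nested atoms were evaluated by simulation, their cost would multiply at each level. An atom of PPI is the value of a paused run under the true dynamics. Earlier atoms decide where the run is paused, but they are not evaluated when it resumes. Every atom therefore costs at most $N$ calls.

## 4 Theoretical Analysis

Section 4.1 follows the error through one iteration, Section 4.2 gives the finite-sample bounds, and Section 4.3 treats systems with hidden states. The proofs are deferred to the appendices.

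**Assumption A1**

- For a known $C\ge1$, we have $\rho\le C\nu$ and $P(\cdot|x,a)\le C\nu$ for all $(x,a)$.
- The learner can draw from $\rho$ and $\nu$, and can call the simulator repeatedly at any state it has obtained.

The condition on $\rho$ can always be arranged by replacing $\nu$ with $(\nu+\rho)/2$ and $C$ with $2C$. Our density bound is uniform over $(x,a)$, whereas the one-step coefficient in [1] is an average. Our access is also stronger than the independent transitions used there.

### 4.1 Propagation of Model Error

The first lemma says that a mesh of polynomial size simulates the model exactly, for every probe.

**Lemma 1.** *The output of any $N$-probe $G$ on $\mathrm{Mesh}(x,M')$ has mean $G(x;M',M_k)$. If $K\ge A$, one mesh or one use of Cut costs at most $\Gamma\triangleq10\,m(m+A)N^3K^2$ queries.*

Define the error of the $k$-th model, and its discrepancy on a trial $T$, by

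$$e_k\triangleq\max_{F\in\mathcal F}|J(F)-J_{M_k}(F)|,\qquad \Delta_k(T,x)\triangleq T(x;P)-T(x;M_k).$$

No sequence of trials can keep the discrepancy large.

**Lemma 2.** *Under A1, for every sequence of trials $T_1,\dots,T_K$ and every state $x$,*

$$\frac1K\sum_{k=1}^K\Delta_k(T_k,x)^2\le N\left(\sqrt{\frac{A\ln m}{2K}}+\beta\right).$$

On the other hand, a large error produces a candidate with a large residual, and Cut converts a large residual into a large discrepancy.

**Lemma 3.** *Under A1, for fixed $M_k$ and a random candidate set $\mathcal G$,*

$$e_k\le N\sqrt{C\;\mathbb E\max_{G\in\mathcal G}D_k(G)}+2N^2\beta.$$

**Lemma 4.** *Assume A1 and $m\ge C$. For fixed $M_k$ and $G$, the random trial $T=\mathrm{Cut}(G)$ satisfies*

$$D_k(G)\le4N^2m\;\mathbb E\int\Delta_k(T,y)^2\,d\nu(y).$$

Each of these two lemmas changes measure at only one node at a time. This is why no factor $C^N$ appears.

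### 4.2 Finite Sample Bounds for PPI

Throughout, $\varepsilon,\delta\in(0,1)$. Put $\alpha=\varepsilon^2/(100N^2C)$ and

$$m=\Big\lceil2C\ln\frac{4N^3C}{\alpha}\Big\rceil,\quad K=\Big\lceil\frac{8N^6m^2A\ln m}{\alpha^2}\Big\rceil,\quad n=\Big\lceil\frac{2\ln(2N|\mathcal F|)+2(1+N^2mA)\ln m}{\alpha^2}\Big\rceil. \tag{4}$$

**Theorem 5 (Evaluation of all probes).** *Assume A1, and let $\mathcal F$ be a finite class of $N$-probes. Run Algorithm 1 independently $\lceil8\ln(1/\delta)\rceil$ times with the parameters (4), and let $\tilde J(F)$ be the median of the estimates. With probability at least $1-\delta$,*

$$\max_{F\in\mathcal F}|\tilde J(F)-J(F)|\le\varepsilon.$$

*Each run makes at most $90\,m(m+A)N^3K^3n$ queries, so the total is*

$$\mathrm{poly}(N,A,C,1/\varepsilon)\cdot\ln(2|\mathcal F|)\cdot\ln(2/\delta).$$

Taking $\rho$ to be a point mass evaluates a whole dictionary of simulated features at a given state. The cost is logarithmic in the size of that dictionary.

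**Theorem 6 (Selection of a planner).** *Assume A1, and let $\Pi$ be a finite class of $N$-planners, with $N\ge0$. Using $\mathrm{poly}(N+1,H,A,C,1/\varepsilon)\ln(2|\Pi|)\ln(2/\delta)$ queries, one can find $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*

$$J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon.$$

This bound has no function approximation term, and $\Pi$ need not contain an optimal planner. For example, $\Pi$ may consist of all programs of at most $\ell$ bits, cut off at $N$ calls per decision and at a fixed time limit. Such programs can combine predefined features, link functions, backups and search in any way. Naming one predefined feature takes logarithmically many bits, so irrelevant features remain cheap, as they are for VPI.

### 4.3 Systems with Finitely Many Hidden States

**Assumption A2**

- There is an unknown map $\phi:\mathcal X\to[S]$, with $S$ known, such that the law of $\phi(X')$ for $X'\sim P(\cdot|x,a)$ depends only on $(\phi(x),a)$.
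- The learner sees an observation $o(x)$ in a known finite set $\mathcal O$. It is an unknown function of $\phi(x)$, and $r(x,a)$ is a known function of $(o(x),a)$.

A probe or planner is *observation-based* if it uses states only through $o$. The observation may be a vector of quantized features, or nothing more than the rewards. A finite partially observable MDP fits A2 if $\phi$ is the pair of hidden state and current observation.

**Theorem 7 (Instance-optimal planning).** *Assume A1 and A2. Using*

$$\mathrm{poly}(N+1,S,A,H,C,1/\varepsilon,\ln(2|\mathcal O|))\cdot\ln(2/\delta)$$

*queries, and seeing states only through $o$, a learner can produce each of the following with probability at least $1-\delta$.*

*(a) A tabular model with $S$ states in which every observation-based $N$-probe has mean output within $\varepsilon$ of the true one.*

*(b) An observation-based $N$-planner $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every observation-based $N$-planner $\pi$.*

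The competitor in (b) may be designed with full knowledge of the system. Hence the mere existence of cheap informative experiments makes near-optimal control learnable.

**Corollary 8.** *Assume A1 and A2, and let $N_0$ and $\lambda\in(0,1]$ be known. Suppose that for any two hidden states with different optimal action-value vectors, some observation-based $N_0$-probe has mean outputs that differ by at least $\lambda$. These probes need not be known. With probability at least $1-\delta$, one can learn an $\varepsilon$-optimal planner that makes $O(S^2N_0\lambda^{-2}\ln(2SH/\varepsilon))$ calls per decision. The number of queries is polynomial in $S,A,H,C,N_0,1/\lambda,1/\varepsilon,\ln(2|\mathcal O|)$ and $\ln(2/\delta)$.*

For deterministic hidden dynamics, the hypothesis always holds with $N_0=S$ and $\lambda=1$. Indeed, two states that give the same observations on all action words of length at most $S$ do so on all words [18].

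Standard combination locks show that three aspects of our results cannot be removed: the polynomial dependence on $C$, the draws from $\nu$, and the comparison with planners of bounded budget.

**Proposition 9.** *Let $h\ge2$, $A=2$ and $H=2h$.*

*(a) There are a family of MDPs with $C=2^h+1$ and a class of $2^h$ policies for which selecting a $1/4$-best policy with probability $1/2$ takes at least $2^{h-1}-1$ queries.*

*(b) The same holds for a family satisfying A2 with $S=C=h+2$, if the learner sees only $o$ and cannot draw from $\nu$.*

*(c) Some MDP satisfying A1 and A2 with $S=C=2h+2$ has optimal value at least $1/2$, while every observation-based $N$-planner has value at most $h(N+1)2^{-h}$.*

## 5 Conclusion

Under a one-step density bound, with draws from the dominating distribution and a simulator that can be reset, features computed by simulation can be selected at a cost logarithmic in their number. The same holds for entire search procedures. With finitely many hidden states, polynomially many queries suffice to nearly match the best observation-based search procedure for the instance at hand.

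These are results about queries. PPI maximizes over an exponentially large candidate set. Since Theorem 6 contains agnostic classification as a special case, a general polynomial-time version should not be expected. The polynomial in Theorem 5 is far too large for practice, and we have not tried to optimize it. We also prove nothing about VPI itself or about learning from independent transitions. The optimal degree, efficient special cases, and the extension to averaged concentrability remain open.

## A Properties of the Mesh and the Pursuit Step

*Proof of Lemma 1.* Condition on the probe's seed, on the layers before $t$, on their dictionaries, and on all edges into those layers. This determines the call $(v,a)$ made at time $t$. The batch $Y^t$ and the randomness of Select are fresh, so the answer has law $q^{\mathcal B_v}_a$. If $v$ is the root and $M'=P$, it has law $P(\cdot|x,a)$ instead.

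Given the states in layer $t$, their dictionaries are independent of the past and of the edges into that layer. So the new node has a fresh row from $M_k$. By induction on $t$, the run has the required law.

A use of Select, including a fresh batch, costs at most $m+m(K-1)N\le mKN$ queries. Pursue makes at most $3K$ runs of at most $N$ calls each, so it costs at most $3mK^2N^2$. A mesh has at most $2N(m+A)$ vertices, and each costs at most

$$1+3mK^2N^2+AN\cdot mKN\le5mK^2N^2.$$

Cut costs at most $1+N\cdot3mK^2N^2+(N+AN^2)mKN\le\Gamma$. $\square$

*Proof of Lemma 2.* Run Pursue at $x$ on the whole list. Let $\mathcal B_k$ be the dictionary before step $k$, let $q_k$ be its row, and let $(a_k,c_k,f_k)$ be the appended triple. Put

$$d_k=T_k(x;P)-T_k(x;q_k).$$

The row $q_k$ has the law of $M_k(x)$, so $\mathbb E d_k=\Delta_k(T_k,x)$. Given $\mathcal B_k$, the coefficient $c_k$ has mean $d_k$ and is independent of $(a_k,f_k)$.

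Condition on $\mathcal B_k$. Let $v_j$ be the mean output of $T_k$ when $q_k$ answers its first $j$ root calls and the simulator answers all other calls. Then $v_0-v_N=d_k$. The runs defining $v_{j-1}$ and $v_j$ differ only in the law of the answer to the $j$-th root call. Hence, given that Pursue draws the index $j$, the quantity

$$g_k\triangleq P(\cdot|x,a_k)\bar f_k-q_{k,a_k}\bar f_k$$

has mean $v_{j-1}-v_j$. Averaging over $j$ gives $\mathbb E[g_k\mid\mathcal B_k]=d_k/N$. Therefore

$$\mathbb E[c_kg_k]=\frac{\mathbb E d_k^2}{N}\ge\frac{\Delta_k(T_k,x)^2}{N}. \tag{5}$$

We now bound $\sum_kc_kg_k$ for any fixed realization of the whole dictionary. For the analysis only, draw a fresh batch $Y$, and let $U_{k,j}$ be the result of a fresh run of $f_k$ on $Y_j$. For each action $a$, let $j_a$ be chosen from $Y$ by the rejection rule for $P(\cdot|x,a)$. Define probability vectors

$$w_{k,j}\propto\exp\Big(\eta\sum_{i<k:\,a_i=a_k}c_iU_{i,j}\Big).$$

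For each $k$, the gains $c_kU_{k,j}$ lie in an interval of length at most one. Apply Lemma 10 separately to the steps of each action and add the results:

$$\sum_{k=1}^Kc_k\Big(U_{k,j_{a_k}}-\sum_jw_{k,j}U_{k,j}\Big)\le\frac{A\ln m}{\eta}+\frac{\eta K}{8}=\sqrt{\frac{AK\ln m}{2}}. \tag{6}$$

Given $Y$, the variables $U_{k,j}$ are independent of $w_k$ and $j_{a_k}$, and they have means $\bar f_k(Y_j)$. Also, $(Y,w_k)$ is distributed as the batch and the weights in Select$(\mathcal B_k,a_k,Y)$. So $\mathbb E\sum_jw_{k,j}U_{k,j}=q_{k,a_k}\bar f_k$. By (1), $\mathbb EU_{k,j_{a_k}}$ is within $\beta$ of $P(\cdot|x,a_k)\bar f_k$.

Taking expectations in (6) and using $|c_k|\le1$ gives $\sum_kc_kg_k\le\sqrt{AK\ln m/2}+K\beta$. Combining this with (5) proves the lemma. $\square$

## B Propagation of Model Error: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix $F\in\mathcal F$. Let $B_u$ be its mean output when $X_0\sim\rho$, the nodes $i<u$ follow $P$, and the other nodes follow $M_k$. Then $B_0=J_{M_k}(F)$. Since node $N$ is never called, $B_N=J(F)$.

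Fix $u<N$. Given the batches $Z^0,\dots,Z^N$, choose a random table $\tau$ as follows. This choice is made only in the analysis.

- Choose $\tau_0$ from $Z^0$ by the rejection rule for $\rho$.
- For $i<u$, choose $\tau(i,j,a,t)$ from $Z^t$ by the rejection rule for $P(\cdot|Z^i_j,a)$.
- For $i\ge u$, build one dictionary $\mathcal B_{i,j}$ at $Z^i_j$ by Pursue, and let $\tau(i,j,a,t)=\mathrm{Select}(\mathcal B_{i,j},a,Z^t)$.

Put $G=G_{F,u,\tau}$. The candidate set contains every table, so $G\in\mathcal G$.

If $u\ge1$, the seed, batches and table determine the call $(i,a)$ that $F$ issues at time $u$. Let $\mu=P(\cdot|X_i,a)$ in that case, and $\mu=\rho$ if $u=0$. In both cases $\mu\le C\nu$. Draw $x\sim\mu$ and run $G$ on $x$, with its root following $M'\in\{P,M_k\}$ and its other nodes following $M_k$.

We identify the law of the run of $F$ inside $G$. Reveal $Z^t$, its dictionaries, and the table entries that point into it only at time $t$. Nothing that happens earlier depends on them, including the choice of $\mu$ when $t\ge u$. As in Lemma 1, the conditional law of each answer is therefore the following.

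- A node $i>u$ follows $M_k$ exactly, whether it was filled from the table or descends from $u$.
- Node $u$ has a state drawn from $\mu$ and follows $M'$.
- The remaining states come from the rejection rule. There are at most $N$ of them, and each conditional law is within $\beta$ of $\rho$ or of the corresponding row of $P$.

Couple the runs one step at a time. The mean output is then within $N\beta$ of $B_{u+1}$ if $M'=P$, and within $N\beta$ of $B_u$ if $M'=M_k$. By the Cauchy–Schwarz inequality and $\mu\le C\nu$,

$$\begin{aligned}|B_{u+1}-B_u|&\le\mathbb E\int\big|G(x;P,M_k)-G(x;M_k,M_k)\big|\,d\mu(x)+2N\beta\\&\le\mathbb E\sqrt{C\,D_k(G)}+2N\beta\le\sqrt{C\,\mathbb E\max_{G'\in\mathcal G}D_k(G')}+2N\beta.\end{aligned}$$

Sum over $u$ and maximize over $F$. $\square$

*Proof of Lemma 4.* For $M'\in\{P,M_k\}$ and $0\le u<N$, let $V_{M',u}(x)$ be the mean output of $G$ when the root $x$ follows $M'$, nodes $1,\dots,u$ follow $M_k$, and all later nodes follow $P$. The sequence

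$$V_{P,N-1},\ \dots,\ V_{P,0},\ V_{M_k,0},\ \dots,\ V_{M_k,N-1}$$

leads from $G(\cdot;P,M_k)$ to $G(\cdot;M_k,M_k)$ in $2N-1$ steps. These steps correspond to the $2N-1$ equally likely choices in Cut.

The middle step is $V_{P,0}-V_{M_k,0}=\Delta_k(G,\cdot)$. It corresponds to returning $T=G$.

Now consider the choice $(M',u)$ with $u\ge1$. Condition on $x$, on the paused run, on the rows of its nodes, and on the stored answers. This determines the trial $T$ and the law $\mu$ of the answer to the pending call. By (2), A1 and $C\le m$, we have $\mu\le m\nu$.

Each stored answer is an independent draw from the correct row and is used at most once. Hence resuming with $y\sim\mu$ reproduces the run defining $V_{M',u-1}$ if node $u$ follows $P$. It reproduces the run defining $V_{M',u}$ if node $u$ follows $M_k$. Thus

$$V_{M',u-1}(x)-V_{M',u}(x)=\mathbb E\Big[\int\Delta_k(T,y)\,d\mu(y)\,\Big|\,x,M',u\Big].$$

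By Jensen's inequality and $\mu\le m\nu$, the squared $L_2(\nu)$ norm of this step is at most

$$m\,\mathbb E\Big[\int\Delta_k(T,y)^2\,d\nu(y)\,\Big|\,M',u\Big].$$

The squared norm of a sum of $2N-1$ terms is at most $2N-1$ times the sum of their squared norms. This gives $D_k(G)\le(2N-1)^2m\,\mathbb E\int\Delta_k(T,y)^2d\nu(y)$. $\square$

## C Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The parameters (4) satisfy $m\ge C$ and $K\ge A$. Since $me^{-m/(2C)}\le C$, they also satisfy

$$4N^3m\beta\le\alpha,\qquad4N^3m\sqrt{\frac{A\ln m}{2K}}\le\alpha. \tag{7}$$

Condition on $T_1,\dots,T_{k-1}$ and $\mathcal G_k$. By Lemma 1 and the independence of the four meshes, the $n$ records of a candidate $G$ are independent, lie in $[-1,1]$, and have mean $D_k(G)$. By Lemma 11, (3) and (4), the expected largest deviation of their averages is at most $\alpha$. The choice of $G_k$ and Lemma 4 then give

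$$\mathbb E\max_{G\in\mathcal G_k}D_k(G)\le\mathbb ED_k(G_k)+2\alpha\le4N^2m\,\mathbb E\int\Delta_k(T_k,y)^2d\nu(y)+2\alpha.$$

Lemma 2 holds for every realized sequence of trials and every $y$. Integrating it and using (7), we obtain

$$\frac1K\sum_{k=1}^K\mathbb E\max_{G\in\mathcal G_k}D_k(G)\le4\alpha.$$

Apply Lemma 3 conditionally on $T_1,\dots,T_{k-1}$, and then use Jensen's inequality:

$$\frac1K\sum_{k=1}^K\mathbb Ee_k\le N\sqrt{4C\alpha}+2N^2\beta\le\frac\varepsilon5+\alpha.$$

By Lemmas 1 and 11, the final meshes estimate all the values $J_{M_k}(F)$ with expected largest error at most $\alpha$. Therefore

$$\mathbb E\max_{F\in\mathcal F}|\hat J(F)-J(F)|\le\frac\varepsilon5+2\alpha\le\frac\varepsilon4.$$

By Markov's inequality, a run is $\varepsilon$-accurate for all $F$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs are so with probability at least $1-\delta$. On that event every median is $\varepsilon$-accurate.

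One iteration costs at most $(N+1)m+n+4n\Gamma+\Gamma\le7n\Gamma$ queries, and the final step costs at most $2n\Gamma$. So a run costs at most $9Kn\Gamma$, which is the stated bound. $\square$

*Proof of Theorem 6.* Let $L=\lceil H\ln(4/\varepsilon)\rceil$. For $\pi\in\Pi$, let $F_\pi$ run $\pi$ for $L$ steps, using one extra call for each actual transition, and output the normalized truncated return. It is an $L(N+1)$-probe, and $0\le J(\pi)-J(F_\pi)\le\gamma^L\le\varepsilon/4$. Apply Theorem 5 with accuracy $\varepsilon/4$ and choose a planner with the largest estimate. Its loss is at most $3\varepsilon/4$. $\square$

## D Proofs for Section 4.3

*Proof of Theorem 7.* (a) A tabular model consists of an initial distribution on $[S]$, a transition kernel on $[S]$, and a map $[S]\to\mathcal O$. Under A2, the mean output of an observation-based probe depends only on the true tabular model $\theta^*$. Define

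$$\operatorname{dist}(\theta,\theta')=\sup_F|J_\theta(F)-J_{\theta'}(F)|,$$

where $F$ ranges over all observation-based $N$-probes.

Put $\xi=\varepsilon/6$ and $b=\lceil S(N+1)/\xi\rceil$. Let $\Theta$ be the set of tabular models whose probabilities are multiples of $1/b$. Then $|\Theta|\le(b+1)^{S(SA+1)}|\mathcal O|^S$. Every distribution on $[S]$ is within total variation distance $S/b$ of one on this grid. Coupling the $N+1$ draws of a probe shows that some $\theta_0\in\Theta$ has $\operatorname{dist}(\theta_0,\theta^*)\le\xi$.

We use a minimum distance estimate, as in [19]. For each pair in $\Theta$, choose a probe that attains their distance up to $\xi$, and let $\mathcal F$ be the set of these probes. Apply Theorem 5 with accuracy $\xi$. PPI inspects states only through the probes in $\mathcal F$, so it needs only the observations.

Let $\hat\theta\in\Theta$ minimize $\max_{F\in\mathcal F}|J_\theta(F)-\tilde J(F)|$. On the success event this objective is at most $2\xi$ at $\theta_0$, and hence also at $\hat\theta$. The probe chosen for this pair gives $\operatorname{dist}(\hat\theta,\theta_0)\le5\xi$. So $\operatorname{dist}(\hat\theta,\theta^*)\le\varepsilon$.

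(b) Apply (a) with budget $L(N+1)$ and accuracy $\varepsilon/4$, where $L$ is as in the proof of Theorem 6. Over $L$ steps there are finitely many deterministic observation-based $N$-planners, and randomized ones are mixtures of them. Choose one that maximizes the truncated return in $\hat\theta$, and let it act arbitrarily afterwards. It loses at most $\varepsilon/2$ to model error and $\varepsilon/4$ to truncation. $\square$

*Proof of Corollary 8.* Under A2, the normalized optimal action-values $Q^*(x,\cdot)\in[0,1]^A$ depend only on $\phi(x)$. Consider a planner that knows the tabular model and the at most $S^2$ separating probes. At each step it runs each probe $\lceil\frac{9}{2\lambda^2}\ln\frac{4S^2H}{\varepsilon}\rceil$ times from the current state.

By Hoeffding's inequality, all averages are within $\lambda/3$ of their means with probability at least $1-\varepsilon/(2H)$. The planner picks a hidden state whose means are all within $\lambda/3$ of the averages, if there is one, and takes an optimal action for it. On the good event, that state has the same vector $Q^*$ as the true one, because $2\lambda/3<\lambda$.

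The planner's loss is the expected discounted sum of the gaps $\max_aQ^*(x_t,a)-Q^*(x_t,a_t)$ along its trajectory. This is at most $H\cdot\varepsilon/(2H)=\varepsilon/2$. Now apply Theorem 7(b) with this planner's budget and accuracy $\varepsilon/2$. $\square$

*Proof of Proposition 9.* Each construction has an absorbing goal with reward $1$ and an absorbing sink. All other rewards are $0$, and $\nu$ is uniform. The observation says only whether the state is the goal. Reaching the goal at time $h$ has value $\gamma^h\ge1/2$.

(a) The other states are the binary words of length less than $h$, and the start is the empty word. An action appends a letter. A completed word of length $h$ leads to the goal if it equals a hidden word $w$, and to the sink otherwise. The policies are the $2^h$ action words.

Take $w$ uniform, and fix the learner's randomness and its draws from $\nu$. Until it tests $w$, its view does not depend on $w$, and each query tests at most one word. With $Q$ queries and one final guess, it succeeds with probability at most $(Q+1)2^{-h}$.

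(b) The other states are $0,\dots,h-1$, and the start is $0$. In state $i$, action $w_{i+1}$ leads to $i+1$, where $h$ denotes the goal. The other action leads to the sink. Without draws from $\nu$, every state the learner holds was reached by an action word from the start. All observations are equal until it tries $w$, so the count in (a) applies.

(c) The other states are the pairs $(i,b)$ with $0\le i<h$ and $b\in\{0,1\}$. The start is $(0,b)$ with a uniform bit $b$. In $(i,b)$, action $b$ leads to $(i+1,b')$ with a fresh uniform bit, or to the goal if $i+1=h$. The other action leads to the sink. A policy that sees $b$ has value $\gamma^h$.

Fix the seed of an observation-based planner. Until it sees the goal, its calls and actions form a fixed tree. In the first $h$ steps this tree has at most $h(N+1)$ nodes besides the root. Each is the goal with probability at most $2^{-h}$, since $h$ independent bits must match the actions on its path. The actual trajectory reaches the goal at time $h$ or never, so a union bound finishes the proof. $\square$

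## E Auxiliary Results

The first result is Theorem 2.2 of [20], stated for gains. Shifting all gains in one round changes neither the weights nor the regret.

**Lemma 10 (Exponential weights).** *Suppose that for each $k\le K$ the numbers $g_{k,1},\dots,g_{k,m}$ lie in an interval of length one. Let $w_k$ be the probability vector with $w_{k,j}\propto\exp(\eta\sum_{i<k}g_{i,j})$. Then for every $j^*\in[m]$,*

$$\sum_{k=1}^K\Big(g_{k,j^*}-\sum_jw_{k,j}g_{k,j}\Big)\le\frac{\ln m}{\eta}+\frac{\eta K}{8}.$$

The second is the usual consequence of Hoeffding's lemma and the sub-Gaussian maximal inequality [19, Chapter 2].

**Lemma 11.** *Let each of $W_1,\dots,W_p$ be an average of $n$ independent random variables with values in $[-1,1]$. The averages may depend on one another. Then $\mathbb E\max_i|W_i-\mathbb EW_i|\le\sqrt{2\ln(2p)/n}$.*
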